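# A fundamental lemma for dynamically coupled linear systems with experiments of size-independent length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven distributed predictive control describes each subsystem by a Hankel matrix of local data. It is usually assumed that the signals of the neighbours are persistently exciting, although they cannot be chosen. In this paper, we determine how suitable data can be generated. We consider discrete-time linear subsystems of bounded dimension, coupled through measured outputs over a known graph of bounded degree. We assume that local trajectories are reachable from rest in bounded time, which is necessary. We prove a fundamental lemma under a locally checkable condition, and we enforce this condition by a deterministic experiment in which every actuator fires one pulse. With two rounds of bidirectional communication per time step, the experiment succeeds for all such networks and all initial states. Its length is independent of the number $M$ of subsystems. Under uniform bounds on the parameters, the initial state and the reachability, and for small noise, the excitation margin is independent of $M$ as well. With one round per step and bounded inputs, the worst-case length is $\Theta(M)$ for deterministic experiments. It is $\Theta(\log M)$ for random experiments that must attain a small fixed margin.

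**Keywords:** Data-based control, experiment design, persistency of excitation, distributed control, large-scale systems.

## 1. Introduction

Model predictive control (MPC) needs a description of the trajectories that a plant can follow. For controllable linear systems, the Fundamental Lemma of Willems et al. (2005) provides one by a Hankel matrix of measured data, and predictive controllers have been built on it (Coulson et al., 2019; Berberich et al., 2021). The lemma is useful because its hypothesis can be enforced. A persistently exciting input works for every controllable system and every initial state, and no other input does (Shakouri et al., 2025). For a network of $M$ subsystems, however, the length of such an input is of order $M^2$. Choosing the input online reduces this to order $M$ (van Waarde, 2022; Camlibel et al., 2025).

Distributed schemes instead give each subsystem its own Hankel matrix (Allibhoy and Cortés, 2021; Amo Alonso et al., 2021; Köhler et al., 2022). In particular, Köhler et al. (2022) regard the outputs of the neighbours as further inputs and assume that they are persistently exciting together with the local input. This hypothesis is no longer in the hands of the experimenter, since these outputs are produced by the rest of the unknown network.

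Network identification offers graph conditions based on generic ranks of transfer matrices (Hendrickx et al., 2019; Hansson et al., 2026), which do not bound the length of the experiment. For stable networks with measured states, random data of length polylogarithmic in $M$ suffice under further conditions (Fattahi et al., 2019). To our knowledge, no experiment was known that has the universal guarantee of the Fundamental Lemma and a length independent of $M$.

In this paper, we construct such an experiment for output-coupled subsystems of bounded dimension on graphs of bounded degree. The only assumption on the dynamics is a bound on the time needed to reach local trajectories from rest, and no experiment can do without it. We call the data *complete* if each local Hankel matrix spans all local trajectories. For bounded inputs, we obtain the following worst-case lengths as $M$ grows.

| Experiments | Goal | Length | Theorem |
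|---|---|---|---|
| Deterministic, two communication rounds per step | Complete data, also with a fixed margin | $\Theta(1)$ | 2, 3 |
| Random, at most one round per step | Fixed margin with probability $1/2$ | $\Theta(\log M)$ | 5, 6 |
| Deterministic, at most one round per step | Complete data | $\Theta(M)$ | 4 |
| Deterministic and continuous, even centralised | Complete data | $\Theta(M)$ | 4 |

The statements on margins concern sufficiently small margins and need the uniform bounds of Assumption 2. The lower bounds hold for explicit networks with subsystems of order at most three. If no margin is required, almost every input yields complete data of nearly minimal length (Proposition 1).

The main idea is to let each actuator wait until its surroundings repeat a linear combination of their own past, and to fire a pulse at that moment. No signal arriving from elsewhere can then hide the pulse. The online rank test follows van Waarde (2022), and pulse inputs for a single system were studied by Alsalti et al. (2023). Probing distant nodes simultaneously goes back to Curtis et al. (1974). Our margin follows Coulson et al. (2023), and its analysis uses least-squares identities as in Lai and Wei (1982).

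## 2. Preliminaries

We write $\mathbb I_{[s,t]}=\{s,\dots,t\}$, and $w_{[s,t]}$ is the column vector formed by $w_s,\dots,w_t$. Norms are Euclidean or induced by the Euclidean norm. The span of the empty set is $\{0\}$. A sequence of length $N$ has the Hankel matrix
$$H_L(w)=\begin{bmatrix}w_{[0,L-1]}&w_{[1,L]}&\cdots&w_{[N-L,N-1]}\end{bmatrix}.$$

**Definition 1.** The sequence $w$ is *persistently exciting of order $L$* if $H_L(w)$ has full row rank.

The next lemma collects two standard facts on recursive least squares.

**Lemma 1.** Let $\lambda>0$, and let $(u_t,\phi_t)\in\mathbb R\times\mathbb R^d$ be given at $T$ consecutive instants, with the entries of $\phi_t$ bounded in modulus by $R$. Define
$$V_t=\lambda I+\sum_{s<t}\phi_s\phi_s^\top,\qquad h_t=\phi_t^\top V_t^{-1}\phi_t,\qquad \hat u_t=\phi_t^\top V_t^{-1}\sum_{s<t}\phi_su_s .$$
Then
$$\min_\theta\Big\{\lambda\|\theta\|^2+\sum_t(u_t-\theta^\top\phi_t)^2\Big\}=\sum_t\frac{(u_t-\hat u_t)^2}{1+h_t},\tag{1}$$
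$$\prod_t(1+h_t)\le(1+TR^2/\lambda)^d.\tag{2}$$

*Proof.* The cost accumulated before time $t$ equals its minimum plus $(\theta-\theta_t)^\top V_t(\theta-\theta_t)$, where $\theta_t=V_t^{-1}\sum_{s<t}\phi_su_s$. Adding $(u_t-\theta^\top\phi_t)^2$ raises the minimum by $(u_t-\hat u_t)^2/(1+h_t)$, which gives (1). Moreover, $\det V_{t+1}=(1+h_t)\det V_t$. Bounding the last determinant by the product of the diagonal entries gives (2). ∎

## 3. Distributed fundamental lemma

### 3.1 Network and local trajectories

We consider the system class of Köhler et al. (2022). Each subsystem $i\in\mathbb I_{[1,M]}$ has a set of neighbours $\mathcal N_i$ and obeys
$$x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\in\mathcal N_i}B_{ij}y^j_t,\qquad y^i_t=C_{ii}x^i_t+D_{ii}u^i_t,\tag{3}$$
with $x^i_t\in\mathbb R^n$, $u^i_t\in\mathbb R^m$ and $y^i_t\in\mathbb R^p$. Two subsystems are *adjacent* if one is a neighbour of the other. Distances refer to this undirected graph, whose degree is at most $\Delta$.

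The graph and the dimensions are known, whereas the matrices and the initial state are not. Subsystems may be unstable, unobservable, unactuated or strongly coupled. Smaller dimensions are included by padding with zeros, and coupling through measured states is the case $C_{ii}=I$, $D_{ii}=0$.

Let $y^{-i}$ collect the outputs of the neighbours of $i$, and set $w^i=(u^i,y^{-i},y^i)$. Fix a depth $L\ge1$. The *local behaviour* $\mathcal B^i$ is the space of all windows $w^i_{[0,L-1]}$ that occur in trajectories of the whole network. An experiment of length $N$ provides subsystem $i$ with the matrix $H^i=H_L(w^i)$, and clearly $\operatorname{im}H^i\subseteq\mathcal B^i$.

**Definition 2.** The data are *complete* if $\operatorname{im}H^i=\mathcal B^i$ for all $i$.

**Lemma 2.** Suppose the data are complete. Then a sequence $(\bar u,\bar y)$ of length $L$ is a trajectory of the network if and only if there exist vectors $\alpha^i$ with
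$$H^i\alpha^i=\bar w^i_{[0,L-1]},\qquad i\in\mathbb I_{[1,M]}.\tag{4}$$
Moreover, if $(u^i,y^{-i})$ is persistently exciting of order $L$ in some trajectory of the network, then it is so in the data.

*Proof.* Every trajectory satisfies (4) by completeness. Conversely, (4) gives $\bar w^i_{[0,L-1]}\in\mathcal B^i$, so there is a state sequence $\bar x^i$ that satisfies the equations of subsystem $i$. Together, these sequences solve (3).

For the last claim, the hypothesis implies that the projection of $\mathcal B^i$ to the components $(u^i,y^{-i})$ is onto. The corresponding rows of $H^i$ are therefore independent. ∎

Hence, (4) can replace the model in a predictive controller without changing its input-output predictions. Complete data of the appropriate depth also satisfy the excitation hypothesis of Köhler et al. (2022) whenever any data do.

**Remark 1.** The depth $L=n+1$ suffices for all longer horizons if (4) is imposed on every window (cf. Markovsky et al., 2005). Consecutive windows share $n$ samples. Their local states thus differ by an unobservable vector, and the windows can be joined.

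Fix $\nu\ge0$ and set $K=L+\nu$. Let $G^i$ be the matrix that maps the inputs $u_{[0,K-1]}$ of the whole network to $w^i_{[\nu,K-1]}$ when $x_0=0$.

**Assumption 1.** For all $i$, $\operatorname{im}G^i=\mathcal B^i$.

This holds, for example, if every state of the network is reachable in $\nu$ steps. It is also necessary. Suppose that some experiment of length $N$ starts at rest and yields complete data. By delaying its input, each column of $H^i$ can be made to start at time $N-L$. Thus, Assumption 1 holds with $\nu=N-L$.

### 3.2 Local excitation

A *channel* $a$ is one scalar component of one of the inputs. Its value is $u^a_t$, and its location is the subsystem to which it belongs. Let $\mathcal V_a$ be the set of subsystems within distance $4K$ of $a$, and set
$$t_0=2K+n-1,\qquad \mathbb T=\mathbb I_{[t_0,N-K]}.$$
For $t\in\mathbb T$, we define two vectors.

- The *snapshot* $\xi^a_t$ lists the inputs and outputs in $\mathcal V_a$ at the $n$ instants $\mathbb I_{[t-t_0,\,t-2K]}$.
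- The *regressor* $\phi^a_t$ lists $\xi^a_t$, followed by the inputs in $\mathcal V_a$ at the instants $\mathbb I_{[t-2K+1,\,t]}$, with the single entry $u^a_t$ left out.

**Definition 3.** The data are *locally exciting* if there are no channel $a$ and vector $\theta$ such that $u^a_t=\theta^\top\phi^a_t$ for all $t\in\mathbb T$.

In words, no input can be predicted linearly from its surroundings. In contrast to persistency of excitation of $y^{-i}$, this can be enforced through the inputs, as shown in Section 4.

For fixed $i$ and $k\in\mathbb I_{[0,K-1]}$, let $g^b_k$ be the column of $G^i$ that belongs to $u^b_{K-1-k}$. It is the window caused by a unit pulse in channel $b$, applied $k$ steps before the last sample of the window.

**Lemma 3.** Fix $i$. If channel $b$ has distance greater than $K$ from $i$, then $g^b_k=0$ for all $k\in\mathbb I_{[0,K-1]}$. If channel $a$ has distance at most $K$ from $i$ and $s\in\mathbb I_{[0,K-1]}$, then there is a matrix $\Psi$ such that every trajectory satisfies
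$$w^i_{[t+s-L+1,\,t+s]}=g^a_su^a_t+\Psi\phi^a_t+\sum_{k=0}^{s-1}\sum_b g^b_k\,u^b_{t+s-k},\qquad t\in\mathbb T.\tag{5}$$

*Proof.* The coupling enters (3) through the state, so a pulse crosses at most one edge per step. Since $w^i$ contains only signals within distance one of $i$, $g^b_k\neq0$ requires a distance of at most $k+1\le K$.

The Cayley–Hamilton theorem for $A_{ii}$ gives matrices $F^i_k$, $S^i_k$ and $P^i_k$ with
$$y^i_\tau=\sum_{k=1}^n\big(F^i_ky^i_{\tau-k}+S^i_ky^{-i}_{\tau-k}\big)+\sum_{k=0}^nP^i_ku^i_{\tau-k},\qquad \tau\ge n,\tag{6}$$
and likewise for every other subsystem. On the left of (5), substitute (6) repeatedly until no output at a time later than $t-2K$ remains. This is allowed because $t-2K+1\ge n$.

Each substitution replaces an output by inputs of the same subsystem and by strictly earlier outputs at most one edge away. At most $s+2K$ substitutions follow one another. Hence, all signals that appear lie within distance $1+s+2K\le3K$ of $i$, and therefore in $\mathcal V_a$.

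The result is a linear expression in $\phi^a_t$, $u^a_t$ and the inputs at the instants $\mathbb I_{[t+1,t+s]}$, with coefficients independent of $t$. Evaluating it for a network at rest that receives one pulse at time $t$ or later identifies the coefficients as in (5). ∎

We can now state the fundamental lemma for networks.

**Theorem 1.** If the data are locally exciting, then $\operatorname{im}G^i\subseteq\operatorname{im}H^i$ for all $i$. If Assumption 1 holds in addition, then the data are complete, and (4) describes exactly the trajectories of length $L$ of the network.

*Proof.* Let $\eta^\top H^i=0$ and suppose that $\eta^\top G^i\ne0$. Choose $s$ minimal such that $\eta^\top g^a_s\ne0$ for some channel $a$. By Lemma 3, $a$ is within distance $K$ of $i$. For $t\in\mathbb T$, the left side of (5) is a column of $H^i$. Multiplying by $\eta^\top$ and using the minimality of $s$ gives
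$$0=(\eta^\top g^a_s)\,u^a_t+\eta^\top\Psi\phi^a_t,\qquad t\in\mathbb T.$$
This contradicts Definition 3. The remaining claims follow from Assumption 1 and Lemma 2. ∎

### 3.3 Distributed experiment

An experiment uses *$r$ rounds per step* if adjacent subsystems exchange messages $r$ times, in both directions, after each measurement. Thus, $u^i_t$ may depend on the samples $(u^j_s,y^j_s)$ with $s<t$ and $\operatorname{dist}(i,j)\le r(t-s)$. Non-iterative distributed MPC operates with $r=1$.

Let $v$ bound the number of subsystems within distance $4K$ of any subsystem. One can always take $v=(\Delta+1)^{4K}$, and $v=8K+1$ for a chain. Set
$$\chi=mv,\qquad d=n(m+p)v.$$
Snapshots have dimension at most $d$. Greedy colouring assigns to each channel one of $\chi$ colours such that distinct channels within distance $4K$ have different colours. This step needs only the graph.

**Algorithm 1. Pulse experiment (channel $a$)**

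**Input:** the colour $c\in\mathbb I_{[0,\chi-1]}$ of $a$, a phase length $T$ and a firing rule.

**Procedure:**

1. Set $t_c=t_0+c(T+2K)$. The *phase* of $a$ is $\mathbb I_{[t_c,\,t_c+T-1]}$.
2. At each instant $t$ of the phase, form $\xi^a_t$ and test the firing rule.
3. Apply $u^a_t=1$ at the first instant at which the rule holds. Apply $u^a_t=0$ at all other instants.
4. Stop when the number of recorded samples is
$$N=t_0+\chi(T+2K).\tag{7}$$

For exact data, the firing rule is
$$\xi^a_t\in\operatorname{span}\{\xi^a_s\mid t_c\le s<t\}.\tag{8}$$
For noisy data, it is
$$1+(\xi^a_t)^\top\Big(\epsilon^2I+\sum_{s=t_c}^{t-1}\xi^a_s(\xi^a_s)^\top\Big)^{-1}\xi^a_t\le\kappa,\tag{9}$$
with parameters $\epsilon,\kappa>0$.

The samples in $\xi^a_t$ are at least $2K$ steps old and originate at most $4K$ edges away. Two rounds per step therefore suffice. No sample is forwarded over more than $4K$ edges, so message sizes and local computations do not grow with $M$.

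## 4. Guarantees for the experiment

In this section, we show that Algorithm 1 produces complete data, first without noise and then with a margin against noise.

### 4.1 Completeness

**Theorem 2.** Apply Algorithm 1 with $T=d+1$ and rule (8). For all system matrices and all initial states, every channel fires exactly once and the data are locally exciting. Under Assumption 1, they are complete. The length
$$N=2K+n-1+mv\big(n(m+p)v+2K+1\big)$$
is independent of $M$.

*Proof.* Fix a channel $a$ of colour $c$. If it never fired, its $d+1$ snapshots would be linearly independent, which is impossible. Let it fire at time $t^*$.

Consecutive phases are separated by $2K$ instants, and no other channel in $\mathcal V_a$ has colour $c$. Hence, apart from $u^a_{t^*}$, all inputs in $\mathcal V_a$ vanish on $\mathbb I_{[t_c-2K+1,\,t^*]}$, and
$$\phi^a_t=(\xi^a_t,0),\qquad t\in\mathbb I_{[t_c,t^*]}\subseteq\mathbb T.\tag{10}$$
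By (8) and (10), $\phi^a_{t^*}=\sum_{s=t_c}^{t^*-1}\beta_s\phi^a_s$ for some coefficients $\beta_s$. If $u^a_t=\theta^\top\phi^a_t$ held on $\mathbb T$, then
$$1=u^a_{t^*}=\sum_{s=t_c}^{t^*-1}\beta_su^a_s=0.$$
Thus, the data are locally exciting, and Theorem 1 applies. ∎

The proof works for pulses of any nonzero height. The experiment is therefore compatible with every input constraint set that has the origin in its interior. Since Assumption 1 is necessary, we also obtain an exact characterisation.

**Corollary 1.** For a family of networks (3) with common $n$, $m$, $p$ and $\Delta$, and for fixed $L$, the following are equivalent.

1. There is an $N$ such that, for each member, some input of length $N$ yields complete data from rest.
2. There is a $\nu$ such that the experiment of Theorem 2 yields complete data for each member and each initial state.

Knowledge of the model and of the initial state thus does not enlarge the class of families that admit experiments of bounded length.

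**Remark 2.** If $C_{ii}B_{ij}=0$ for all $i$ and $j\in\mathcal N_i$, one round per step suffices. Replace the delay $2K$ by $4K$ in $t_0$, in the snapshot, in the regressor and between the phases. Now $S^i_1=0$ in (6), so a substitution that crosses an edge goes back at least two steps. At most $\lceil(5K-1)/2\rceil\le3K-1$ such substitutions follow one another. Lemma 3 therefore holds with the same set $\mathcal V_a$, and so do Theorems 1 and 2, with the length adjusted accordingly.

### 4.2 Robustness

We now add disturbances to the state equations in (3) and noise to the recorded outputs. All their entries are bounded in modulus by $\delta\le1$. The quantities $H^i$, $\xi^a_t$ and $\phi^a_t$ are formed from the recorded data, while $\mathcal B^i$ and $G^i$ still refer to the noise-free network. All input entries lie in $[-1,1]$.

**Assumption 2.** There is a known $\Lambda\ge1$ that bounds the moduli of all entries of the system matrices and of the initial state. Moreover, each $w\in\mathcal B^i$ equals $G^iu$ for some $u$ with $\|u\|\le\Lambda\|w\|$.

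This is a quantitative form of Assumption 1, and it does not require stability. A *constant* is from now on a positive number that depends only on $n,m,p,\Delta,v,L,\nu$ and $\Lambda$.

There are constants $C,\Gamma\ge1$ with the following properties.

- **(P1)** All recorded entries are bounded in modulus by $\Gamma^N$.
- **(P2)** Every column of $H^i$ lies within distance $C\delta$ of $\mathcal B^i$.
- **(P3)** Equation (5) holds up to a remainder of norm at most $C\delta$, and $\|\Psi\|\le C$.

Indeed, each scalar equation in (3) has a bounded number of terms with bounded coefficients, which gives (P1). Property (P2) follows by comparing a window with the noise-free trajectory that starts from the same state and has the same inputs. The coefficients in (6) are fixed polynomials in the matrix entries, and the recorded data satisfy (6) up to a constant multiple of $\delta$. The proof of Lemma 3 uses a bounded number of substitutions, which gives (P3).

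**Definition 4.** The data have *margin* $\mu>0$ if $\|\eta^\top H^i\|\ge\mu\sqrt N\|\eta\|$ for all $i$ and all $\eta\in\mathcal B^i$.

The margin controls the error of the representation (4). Let $\Pi$ be the orthogonal projector onto $\mathcal B^i$. For every $w\in\mathcal B^i$, the equation $\Pi H^i\alpha=w$ has a solution with $\|\alpha\|\le\|w\|/(\mu\sqrt N)$. By (P2), this solution satisfies $\|H^i\alpha-w\|\le C\delta\|w\|/\mu$.

The following lemma is the quantitative version of Theorem 1.

**Lemma 4.** Let Assumption 2 hold. There is a constant $\epsilon_0\le1$ with the following property. Let $\gamma\in(0,1]$ and $\epsilon=\epsilon_0\gamma^K$, and let $E>0$ satisfy $\sum_t(u^b_t)^2\le E$ for all channels $b$. Suppose that
$$\epsilon^2E\|\theta\|^2+\sum_{t\in\mathbb T}(u^a_t-\theta^\top\phi^a_t)^2\ge\gamma^2E\tag{11}$$
for all $a$ and $\theta$. If $\delta\le\epsilon\sqrt{E/N}$, then the data have margin $\epsilon\sqrt{E/N}$.

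*Proof.* Fix $i$ and a unit vector $\eta\in\mathcal B^i$. Define
$$\rho_s=\max_b|\eta^\top g^b_s|,\qquad Z=\|\eta^\top H^i\|/\sqrt E+2C\epsilon .$$
Suppose that $\rho_s>0$, and let the maximum be attained at channel $a$. Insert $\theta=-\Psi^\top\eta/(\eta^\top g^a_s)$ into (11), multiply by $\rho_s^2$ and take square roots. This yields
$$\gamma\rho_s\sqrt E\le C\epsilon\sqrt E+\Big(\sum_{t\in\mathbb T}\big(\eta^\top g^a_su^a_t+\eta^\top\Psi\phi^a_t\big)^2\Big)^{1/2}.$$
At most $\chi$ channels contribute to the double sum in (5). By (P3) and the triangle inequality, the last term is at most
$$\|\eta^\top H^i\|+\chi\sqrt E\sum_{k<s}\rho_k+C\delta\sqrt N .$$
Hence $\gamma\rho_s\le Z+\chi\sum_{k<s}\rho_k$, and this also holds if $\rho_s=0$. By induction,
$$\rho_s\le\frac Z\gamma\Big(1+\frac\chi\gamma\Big)^s\le Z\Big(\frac{1+\chi}\gamma\Big)^K,\qquad s\in\mathbb I_{[0,K-1]}.$$

By Assumption 2, $\eta=G^iu$ with $\|u\|\le\Lambda$. Therefore,
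$$1=\eta^\top G^iu\le\Lambda\sqrt{K\chi}\,\max_s\rho_s\le C_1\gamma^{-K}Z,\qquad C_1=\Lambda\sqrt{K\chi}\,(1+\chi)^K .$$
With $\epsilon_0=1/((2C+1)C_1)$, we obtain $Z\ge(2C+1)\epsilon$. This means $\|\eta^\top H^i\|\ge\epsilon\sqrt E$. ∎

**Theorem 3.** Let Assumption 2 hold. There are constants $\kappa$, $\epsilon$, $T$ and $\mu$ such that Algorithm 1 with rule (9) yields data with margin $\mu$ whenever $\delta\le\mu$. In particular, the length, the margin and the admissible noise level are independent of $M$.

*Proof.* Choose, in this order,
$$\kappa=(4\Gamma^{6\chi})^d,\qquad\gamma=\kappa^{-1/2},\qquad\epsilon=\epsilon_0\gamma^K,$$
and an integer $T\ge t_0$ with $2^T\ge\epsilon^{-2}$. Since $t_0\ge2K$, (7) gives $N\le3\chi T$.

Suppose that a channel never fires. Apply (2) to the snapshots of its phase with $\lambda=\epsilon^2$. By (9) and (P1),
$$\kappa^T<\prod_t(1+h_t)\le\big(1+T\Gamma^{2N}\epsilon^{-2}\big)^d\le\big(4\Gamma^{6\chi}\big)^{Td}=\kappa^T,$$
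which is impossible.

Let channel $a$ fire at time $t^*$. Then (10) holds as before. Apply (1) on $\mathbb I_{[t_c,t^*]}$, where all predictions $\hat u_t$ vanish. The minimum equals $1/(1+h_{t^*})\ge\gamma^2$, and the other instants of $\mathbb T$ can only increase it. Thus, (11) holds with $E=1$, and Lemma 4 gives the claim with $\mu=\epsilon/\sqrt N$. ∎

The noise in Theorem 3 may depend on the data in an arbitrary way.

## 5. Experiments with less feedback

Algorithm 1 switches discontinuously, and its messages travel faster than the signals of the plant. We now show that both features are needed in general. In the lower bounds, the data are noise-free, and the experiment may even know the system matrices.

We use one observation twice. With one round per step, the state, input and output of a subsystem at time $t$ depend only on the initial states within distance $t$. This follows by induction on $t$, because neither messages nor physical signals cross more than one edge per step.

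### 5.1 Deterministic experiments

Consider the scalar chain
$$x^i_{t+1}=2y^{i+1}_t+u^i_t,\qquad y^i_t=x^i_t,\qquad i\in\mathbb I_{[1,M]},\tag{12}$$
with $y^{M+1}=0$. It is nilpotent, and every state is reachable in one step. A local window is produced from rest by copying its first sample of $y^i$, its samples of $y^{i+1}$ and its samples of $u^i$ into the inputs. Hence, Assumption 2 holds with $\nu=1$ and $\Lambda=2$ for all $x_0\in[-1,1]^M$.

**Theorem 4.**

(a) Consider a deterministic experiment on (12) of length $N<M$ with inputs in $[-1,1]$. Suppose that it uses at most one round per step, or that each $u_t$ is a continuous function of the past data of the whole network. Then there is an $x_0\in[-1,1]^M$ for which $y^2_t=0$ for all $t<N$. In particular, the data are not complete, and $y^{-1}$ is not persistently exciting of order one.

(b) For every graph, there is an open-loop input with values in $\{0,1\}$ and length $t_0+\chi(n(M+1)+2K)$ that yields complete data for all initial states and all networks (3) on this graph that satisfy Assumption 1.

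*Proof.* (a) For $t\le M-2$, solving (12) gives
$$y^2_t=2^t\big(x_0^{t+2}-f_t\big),\qquad f_t=-\sum_{s=0}^{t-1}2^{s-t}u^{s+2}_{t-1-s}\in[-1,1].$$
It suffices to find $x_0$ with $x^1_0=0$ and $x_0^{t+2}=f_t$ for all $t<N$. The remaining components are set to zero.

With one round per step, $f_t$ depends only on $x_0^1,\dots,x_0^{t+1}$, so these equations can be solved one after another. For a continuous experiment, they form a fixed-point equation for a continuous map of $[-1,1]^N$ into itself. Brouwer's theorem gives a solution.

(b) Use Algorithm 1 with $T=n(M+1)$, and let each channel fire at the last instant $t^*$ of its phase. All inputs of the network vanish on $\mathbb I_{[t_c-2K,\,t^*-1]}$. For the $nM+1$ instants $t\in\mathbb I_{[t_c+n-1,\,t^*]}$, the snapshot $\xi^a_t$ is thus a fixed linear function of the freely evolving state $x_{t-t_0}\in\mathbb R^{nM}$. By the Cayley–Hamilton theorem, (8) holds at $t^*$. The rest of the proof of Theorem 2 applies. ∎

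Part (a) includes all open-loop inputs. Consequently, no hypothesis on the inputs alone can give a fundamental lemma for (3) whose data length is independent of $M$. Definition 3 has to involve the outputs.

### 5.2 Random experiments

For exact data, randomisation avoids the obstruction of Theorem 4 almost surely.

**Proposition 1.** Let Assumption 1 hold, let $q=\max_i\dim\mathcal B^i$, and fix any initial state. If $N\ge\nu+L+q-1$, then almost every input yields complete noise-free data. No data with $N<L+q-1$ are complete.

*Proof.* The second claim follows by counting columns. For the first, fix $i$, let $q_i=\dim\mathcal B^i$, and write $\omega_t=w^i_{[t,t+L-1]}$. These columns are affine in the input, so their minors are polynomials. It suffices to show that $\omega_\nu,\dots,\omega_{\nu+q_i-1}$ are independent for some input.

Suppose not, and let $t$ be the first index such that $\omega_\nu,\dots,\omega_t$ are dependent for all inputs. Fix an input for which $\omega_\nu,\dots,\omega_{t-1}$ are independent, and let $W$ be their span. Near this input, $\omega_t=\sum_{s=\nu}^{t-1}\beta_s\omega_s$ with smooth coefficients $\beta_s$.

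For $k\in\mathbb I_{[0,K-1]}$, we have $t+L-1-k\ge0$. Differentiating with respect to $u^b_{t+L-1-k}$ gives
$$g^b_k-\sum_{s=\nu}^{t-1}\beta_s\,g^b_{k-(t-s)}\in W,$$
where columns with a negative index are zero. By induction on $k$, all $g^b_k$ lie in $W$. Assumption 1 then gives $q_i\le\dim W=t-\nu<q_i$, a contradiction. ∎

Proposition 1 gives no margin. The next two theorems show that a fixed margin costs a logarithm of the network size.

**Theorem 5.** Let Assumption 2 hold, and let all input entries be independent and uniform on $\{-1,1\}$. There are constants $N_0$ and $\mu$ such that, for $N\ge N_0$ and for disturbance and noise sequences fixed in advance with $\delta\le\mu$, the data have margin $\mu$ with probability at least $1-mMe^{-N/16}$.

*Proof.* Regressors have dimension at most $d'=d+2K\chi$. Set
$$\gamma^2=(2\Gamma)^{-16d'}/8,\qquad\mu=\epsilon=\epsilon_0\gamma^K .$$
Choose $N_0$ such that $N\ge N_0$ implies $|\mathbb T|\ge N/2$ and $2^N\ge\epsilon^{-2}$.

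Fix a channel $a$, and apply Lemma 1 to $(u^a_t,\phi^a_t)_{t\in\mathbb T}$ with $\lambda=\epsilon^2N$. By (2) and (P1),
$$\prod_{t\in\mathbb T}(1+h_t)\le\big(1+\Gamma^{2N}\epsilon^{-2}\big)^{d'}\le(2\Gamma)^{2Nd'}.$$

The prediction $\hat u_t$ depends only on the other channels and on earlier values of $u^a$. With $\operatorname{sign}0=1$, the events $u^a_t=-\operatorname{sign}\hat u_t$ are therefore independent and have probability $1/2$. Let $\mathbb S\subseteq\mathbb T$ be the set of instants at which they occur. Hoeffding's inequality gives $|\mathbb S|\ge|\mathbb T|/4\ge N/8$ with probability at least $1-e^{-N/16}$.

In that case, the inequality of arithmetic and geometric means shows that the minimum in (1) is at least
$$\sum_{t\in\mathbb S}\frac1{1+h_t}\ge|\mathbb S|\,(2\Gamma)^{-2Nd'/|\mathbb S|}\ge\gamma^2N .$$
This is (11) with $E=N$. A union bound over the $mM$ channels and Lemma 4 complete the proof. ∎

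For the lower bound, a *random experiment* is a deterministic one that also depends, measurably, on a random seed. The seed may be shared by all subsystems.

**Theorem 6.** For every even $M$, there is a network with $n=3$, $m=p=1$ and $\Delta=4$ that has the following properties.

(a) For initial states with entries in $[-3,3]$, it satisfies Assumption 2 with $\nu=3$ and a bound $\Lambda$ independent of $M$.

(b) Consider a random experiment with inputs in $[-1,1]$ and at most one round per step. If it attains margin $\mu\in(0,1]$ with probability at least $1/2$ from each of these initial states, then
$$N>\frac{\log M}{\log(12/\mu)}.$$

*Proof.* The network consists of $M/2$ *sources* with outputs $z^k$ and $M/2$ *carriers* with outputs $y^k$, where
$$z^k_{t+1}=u^k_t,\qquad y^k_{t+1}=y^{k+1}_t+z^k_t-z^{k+2}_{t-2}.\tag{13}$$
Terms with an index above $M/2$ are omitted, and the inputs of the carriers have no effect. The state of carrier $k$ is $(y^k_t,z^{k+2}_{t-1},z^{k+2}_{t-2})$.

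Suppose that all initial values other than the $y^k_0$ are zero. Then the sum obtained by iterating (13) telescopes to
$$y^k_t=y^{k+t}_0+z^k_{t-1}+z^{k+1}_{t-2},\tag{14}$$
where $z^k_t=0$ for $t\le0$.

(a) From rest, all $z^k_t$ with $t\ge1$ can be assigned freely. This settles the windows of the sources. A window of carrier $k$ that starts at time 3 is determined by its own input, its state at time 3 and the signals $y^{k+1}$, $z^k$ and $z^{k+2}$ from time 3 on.

First choose $z^{k+2}_t$ for $t\ge1$ as required. By (14), the values $z^{k+1}_t$ for $t\ge2$ can then be used to assign $y^{k+1}$ from time 3 on. Finally, $z^k_2$ assigns $y^k_3$, and the later values of $z^k$ are free. Thus, Assumption 1 holds with $\nu=3$. Up to zero columns and relabelling, only finitely many matrices $G^i$ occur as $i$ and $M$ vary. A common $\Lambda$ therefore exists.

(b) Fix the seed. Draw the values $y^k_0$ independently and uniformly from $[-3,3]$, and set the other initial values to zero.

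For $l\ge k$, carrier $l$ has distance $l-k+1$ from source $k$. Hence, the term $z^k_{t-1}+z^{k+1}_{t-2}\in[-2,2]$ in (14) depends only on the $y_0^l$ with $l<k+t$. For $k+t\le M/2$, the event $|y^k_t|<\mu$ is thus determined by $y_0^1,\dots,y_0^{k+t}$. Given $y_0^1,\dots,y_0^{k+t-1}$, it has probability exactly $\mu/3$.

Let $J=\lfloor M/(2N)\rfloor$, and consider the carriers $k=1+jN$ with $0\le j<J$. The indices $k+t$ with $t<N$ are distinct, so the corresponding events are independent. Each of these carriers thus satisfies $|y^k_t|<\mu$ for all $t<N$ with probability $(\mu/3)^N$, independently of the others.

Such a carrier violates the margin. Indeed, let $\eta$ be the unit vector that selects the first sample of $y^k$. It lies in the local behaviour of the carrier, since it is the response to $y^k_0=1$, and it satisfies $\|\eta^\top H^k\|<\mu\sqrt N$.

Averaging over the seed, the hypothesis gives $(1-(\mu/3)^N)^J\ge1/2$, and hence $J<(3/\mu)^N$. It follows that
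$$M<2N(J+1)<4N(3/\mu)^N\le(12/\mu)^N .$$
∎

## 6. Example

We apply the results to the chain of 64 subsystems studied by Köhler et al. (2022). It has $n=2$, $m=p=1$, $D_{ii}=0$ and
$$A_{ii}=\begin{bmatrix}1&0.2\\ *&*\end{bmatrix},\qquad B_{ii}=\begin{bmatrix}0\\1\end{bmatrix},\qquad B_{ij}=1.25\,B_{ii},\qquad C_{ii}=\begin{bmatrix}0.2&0\end{bmatrix},$$
where the starred entries play no role here. Their scheme asks for persistency of excitation of order nine, and they record 100 samples.

Each input can cancel the coupling, so every state is reachable in two steps and we may take $\nu=2$. The neighbours can assign their own outputs freely. For $L=9$, this gives $q=3L+2=29$. By Proposition 1 and Lemma 2, almost every input of length 39 provides the required excitation, for any number of subsystems. The classical Fundamental Lemma at this depth would need $65\cdot137-1=8904$ samples.

No fixed input of length 100 works for all initial states. Without inputs, $y^1\equiv0$ forces $y^2\equiv0$, and so on, which shows that the 128 states are observable from $y^1$. The map from $x_0$ to the first 128 samples of the free response of $y^1$ is therefore bijective. For every input, some initial state makes all 100 samples of $y^1$ vanish. The excitation hypothesis then fails for subsystem 2.

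Algorithm 1 excludes such failures. With $L=3$, which suffices for prediction by Remark 1, Theorem 2 gives $N=7186$ for every length of the chain. Since $C_{ii}B_{ij}=0$, the variant of Remark 2 needs only one round per step, at a length of 7606.

## 7. Conclusion

We have proved a fundamental lemma for output-coupled linear networks whose hypothesis can be checked and enforced locally. On graphs of bounded degree, one pulse per actuator yields complete data in a time independent of the network size, whenever this is possible from rest at all. Under uniform bounds, the same holds with a margin against noise. Two communication rounds per step are sufficient. With one round, the worst-case length grows linearly for deterministic experiments, and logarithmically for random experiments with a fixed margin.

The constants have not been optimised. The length in Theorem 2 is quadratic in the size of a neighbourhood of radius $4K$, and the margins in Theorems 3 and 5 are very small because they allow for exponentially growing signals. Sharper constants and coupling through unmeasured signals remain to be studied.
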